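# Safe Bounds for Online Min-Plus Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic algorithm that multiplies a fixed $n\times n$ integer matrix, over the $(\min,+)$ semiring, with vectors that arrive one at a time. Its amortized cost is $n^2/2^{\Omega(\sqrt{\log n})}$ per vector. This saving was known for Boolean matrices and for restricted weights. For general weights, to our knowledge, only polylogarithmic savings were known. The speedup carries over to Viterbi decoding and to neighbor joining in fixed-point arithmetic. On randomly perturbed inputs, we show that safe bounds even give the exact neighbor-joining tree in nearly quadratic time.

## 1 Introduction

Many dynamic programs and greedy methods repeatedly compute $\min_j(A_{ij}+x_j)$ for every row $i$ of a fixed matrix $A$. Each vector $x$ depends on the previous answers, so the products cannot be batched. The Viterbi algorithm is the standard example.

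For batched products, Williams (2014) saved a factor $2^{\Omega(\sqrt{\log n})}$ over direct evaluation. Larsen & Williams (2017) achieved this saving online for Boolean matrices, with a randomized algorithm. Their result was transferred to Viterbi decoding with few distinct transition probabilities (Backurs & Tzamos, 2017) and to several other products, including bounded monotone min-plus products (Hu & Polak, 2025). These works leave general weights open. In that case we know only of polylogarithmic savings, such as the $O(n^2/\log n)$ query time of Cairo et al. (2016).

A similar selection problem occurs in coordinate descent. Stich, Raj & Jaggi (2017) avoid computing the full gradient by maintaining an estimate of it with *safe bounds*. The bounds exclude coordinates that cannot be the steepest, and only the remaining *active set* is considered. Poor estimates enlarge this set but never remove the best coordinate from it.

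In this paper we use that principle to settle the case of general integer weights. Past answers give safe lower bounds on all entries of $A$. We extrapolate each bound by the distance it has recently moved, and list the entries where this overshoots. For every matrix and every query sequence, the resulting active set is small in all but a few queries.

The closest earlier algorithm is that of Larsen & Williams. It also stores past queries and a sparse list of exceptions, and it locates the remaining entries with the polynomial method. Its analysis relies on a Boolean entry being learned once and for all, whereas a weighted lower bound can creep upward indefinitely. The extrapolation rule that overcomes this is our main new ingredient.

**Structure of the Paper and Contributions.** Sec. 2 states (i) the main theorem. Sec. 3 presents the algorithm and (ii) bounds the number of expensive queries. Sec. 4 computes the active set. Sec. 5 derives (iii) faster Viterbi decoding and neighbor joining, and (iv) an $\tilde O(n^{5/3})$ cell-probe bound. Sec. 6 gives (v) a nearly quadratic smoothed bound for neighbor joining and (vi) a reduction that limits further improvement.

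**Notation.** We write $[A\otimes x]_i:=\min_j(A_{ij}+x_j)$. Logarithms are binary, $n$ is sufficiently large, and $\tilde O$ hides powers of $\log n$. An integer is *short* if it has $(\log n)^{O(1)}$ bits, with the bound known in advance. Except in Sec. 6, time is measured on a word RAM with $\Theta(\log n)$-bit words.

## 2 Online Min-Plus Products

We are given an $n\times n$ matrix $A$ of short integers. A query is a vector $x$ of short integers, and $y=A\otimes x$ must be returned before the next query arrives. Infinite entries can be represented by a sufficiently large short integer.

**Theorem 2.1.** *There is a constant $c>0$ such that, for every integer $2\le k\le 2^{c\sqrt{\log n}}$, a deterministic algorithm answers any $T$ queries in total time*
$$\tilde O\big(Tn^2/k+k^6n^2\big),$$
*including preprocessing. It also returns the smallest minimizing column of each row. In particular, $n$ queries take time $n^3/2^{\Omega(\sqrt{\log n})}$.*

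### 2.1 Lower bounds

Boolean products are a special case. Total time $n^{3-\Omega(1)}$ for $n$ queries would therefore refute the OMv conjecture of Henzinger et al. (2015).

### 2.2 Removing ties

Replace $A_{ij}$ by $nA_{ij}+j-1$ and $x$ by $nx$. Every row then has a unique minimizer. Division of the new minimum by $n$, with remainder, recovers the original minimum and its smallest column. From now on we assume this form. Let $W\ge2$ be a power of two exceeding all possible $|A_{ij}|$ and $|x_j|$, and put $b:=\log(2W)$.

## 3 Algorithm

How much of $A$ can be ignored on the strength of earlier answers? We first construct the bounds and then use them to select the active set.

### 3.1 Safe bounds from past answers

We store a list of *references* $(x^s,y^s)$. The first is $(0,-W\mathbf 1)$, and all others satisfy $y^s=A\otimes x^s$. Hence
$$L_{ij}:=\max_s\,(y^s_i-x^s_j)\le A_{ij}.$$
The run is divided into *epochs*. Let $B$ be the value of $L$ at the start of the current epoch, so $B$ is the same maximum over a prefix of the list. Define the estimate and its exceptions by
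$$\Theta_{ij}:=L_{ij}+(L_{ij}-B_{ij})+1,\qquad E:=\{(i,j):A_{ij}<\Theta_{ij}\}.$$
Outside $E$, the estimate is a safe lower bound on $A$.

Fix $\delta\in(0,1]$. A query $x$ with answer $y$ is *informative* if at least $\delta n^2$ pairs satisfy
$$\Theta_{ij}+x_j\le y_i.\tag{1}$$

> **Algorithm 1: Update$(x,y)$**
> 1. Append $(x,y)$ to the references. Recompute $L$ and $\Theta$.
> 2. If more than $\delta n^2$ pairs satisfy $B_{ij}<A_{ij}<\Theta_{ij}$, start a new epoch: set $B:=L$ and recompute $\Theta$.
> 3. Recompute $E$, stored as one list per row.

An update takes time $\tilde O(n^2)$.

**Lemma 3.1.** *Suppose Update is called only on informative queries. Then there are never more than $r:=\lceil3b^2/\delta^2\rceil$ references, and $|E|\le\delta n^2+rn$ between calls.*

*Proof.* Entrywise, $-W\le B\le L\le A<W$ at all times.

First fix an epoch. At a pair satisfying (1), the update raises $L_{ij}$ to at least $y_i-x_j\ge2L_{ij}-B_{ij}+1$. Thus $L_{ij}-B_{ij}+1$ at least doubles. During the epoch this quantity starts at $1$, never decreases, and is at most $2W$. It doubles at most $b$ times per pair, so an epoch contains at most $b/\delta$ calls.

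Next, by integrality, $A_{ij}<\Theta_{ij}$ is equivalent to
$$A_{ij}-L_{ij}\le\tfrac12(A_{ij}-B_{ij}).$$
Starting a new epoch therefore at least halves more than $\delta n^2$ positive gaps $A_{ij}-B_{ij}$. These gaps are nonincreasing integers below $2^b$, so each is halved from a positive value at most $b$ times. At most $b/\delta$ epochs end. The number of references is thus at most $1+(b/\delta)(b/\delta+1)\le r$.

Finally, at most $\delta n^2$ exceptions have $B_{ij}<A_{ij}$. Indeed, either step 2 has just verified this, or $\Theta=B+1$ and there are none. Every other exception has $A_{ij}=B_{ij}=y_i^s-x_j^s$ for some $s$. This equality never holds for the first reference. For each other reference it holds once per row, because minimizers are unique. ∎

### 3.2 The active set

Set $\delta:=1/(2k^3)$, so that $r=12b^2k^6$. Partition the columns into $\lceil n/k\rceil$ *groups* of size at most $k$. Reading $\Theta$ would cost as much as reading $A$, so we access it through an oracle.

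**Definition 3.2 (Screening oracle).** A screening oracle for a query $x$ is an implicitly represented integer matrix $\Phi$, with $|\Phi_{ij}|<10W$, that has three properties.

- **(a)** $\Phi_{ij}\le\Theta_{ij}+x_j$ for all $i,j$.
- **(b)** For every row $i$ and number $z$, at most $n/(2k^2)$ columns satisfy $\Phi_{ij}<z\le\Theta_{ij}+x_j$.
- **(c)** Let $G_i(z)$ be the set of groups containing a column $j$ with $\Phi_{ij}<z$. Given short integers $z_1,\dots,z_n$, all sets $G_i(z_i)$ can be computed in total time $\tilde O(n^2/k)$.

We construct such an oracle in Sec. 4.

> **Algorithm 2: Query$(x)$**
> 1. By simultaneous binary search, find for each row $i$ the largest integer $z_i$ with $|G_i(z_i)|\le n/k^2$.
> 2. Let the active set $\mathcal I_i$ consist of the columns in these groups and the exceptions in row $i$.
> 3. Compute $v_i:=\min_{j\in\mathcal I_i}(A_{ij}+x_j)$, with $\min\emptyset=\infty$.
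> 4. If $v_i\le z_i$, set $y_i:=v_i$. Otherwise compute $y_i$ by scanning row $i$.
> 5. If more than $n/k$ rows were scanned, call Update$(x,y)$. Return $y$.

The sets $G_i(z)$ grow with $z$. They are empty at $z=-10W$ and contain all groups at $z=10W$. Step 1 is therefore well defined and needs $O(b)$ oracle calls.

**Lemma 3.3.** *Algorithm 2 returns $A\otimes x$, and it calls Update only on informative queries.*

*Proof.* For $j\notin\mathcal I_i$ we have
$$A_{ij}+x_j\ge\Theta_{ij}+x_j\ge\Phi_{ij}\ge z_i.$$
Thus $v_i$ is the row minimum whenever $v_i\le z_i$, and every scanned row has $y_i\ge z_i$.

By maximality of $z_i$, more than $n/k^2$ columns satisfy $\Phi_{ij}<z_i+1$. By (b), more than $n/(2k^2)$ of them satisfy $\Theta_{ij}+x_j\le z_i$. In a scanned row, all these columns satisfy (1). If more than $n/k$ rows are scanned, we obtain more than $n^2/(2k^3)=\delta n^2$ such pairs. ∎

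*Proof of Theorem 2.1.* Lemma 3.3 gives correctness and allows us to apply Lemma 3.1. With the oracle of Lemma 4.1 below, step 1 costs $\tilde O(n^2/k)$. The active sets have total size at most $n^2/k+\delta n^2+rn=O(n^2/k)$. A query without an update scans at most $n/k$ rows, so it costs $\tilde O(n^2/k)$ in total. Initialization and each of the at most $r=\tilde O(k^6)$ other queries cost $\tilde O(n^2)$. ∎

## 4 Approximate Screening

The estimate has a short description, because it is determined by the references. We combine this with rank bucketing, as in Matoušek (1991), and the polynomial method.

**Lemma 4.1.** *If $c$ is sufficiently small, then for every query a screening oracle can be constructed deterministically in time $\tilde O(n^2/k)$.*

*Proof.* Let $s$ range over all references and $s'$ over those defining $B$. Then
$$\Theta_{ij}+x_j=\min_{s'}\max_s\big(a^{ss'}_i+g^{ss'}_j\big),$$
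where
$$a_i^{ss'}:=2y_i^s-y_i^{s'}+1,\qquad g_j^{ss'}:=x_j-2x_j^s+x_j^{s'}.$$
For each $(s,s')$, sort the columns by $g_j^{ss'}$. Cut this order into $\Lambda:=4k^2r^2\le n$ consecutive buckets of size at most $2n/\Lambda$. Let $\tilde g_j^{ss'}$ be the smallest value in the bucket of $j$. This takes time $\tilde O(r^2n)$. Define
$$\Phi_{ij}:=\min_{s'}\max_s\big(a^{ss'}_i+\tilde g^{ss'}_j\big).$$
Property (a) is immediate. Also $|a_i^{ss'}|<6W$ and $|g_j^{ss'}|<4W$, so $|\Phi_{ij}|<10W$.

Suppose $\Phi_{ij}<z\le\Theta_{ij}+x_j$, and take $s'$ attaining $\Phi_{ij}$. For some $s$,
$$\tilde g_j^{ss'}<z-a_i^{ss'}\le g_j^{ss'}.$$
For fixed $i,z,s,s'$, all such columns lie in one bucket, since every later bucket has minimum at least $z-a_i^{ss'}$. Their total number is at most $r^2\cdot2n/\Lambda=n/(2k^2)$, which proves (b).

Property (c) follows by the counting technique of Chan & Williams (2016). The full argument is in Appendix A. ∎

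## 5 Extensions

**Viterbi decoding.** Consider a hidden Markov model with $n$ states. Assume that its negative log-probabilities are infinite or are fixed-point numbers with polylogarithmically many bits.

**Corollary 5.1.** *For $2^{\sqrt{\log n}}\le T\le n^{O(1)}$, a most likely state sequence for $T$ observations can be found deterministically in time $Tn^2/2^{\Omega(\sqrt{\log n})}$.*

*Proof.* The recursion is $v_{t+1}=e_{t+1}+A\otimes v_t$, with transition costs $A$ and emission costs $e_{t+1}$. All finite values stay short. Apply Theorem 2.1 with $k=2^{\Theta(\sqrt{\log n})}$ and $k^7\le T$, and trace back the minimizers. ∎

**Cell probes.** If only memory accesses are counted, the saving becomes polynomial. For Boolean matrices such bounds are due to Larsen & Williams (2017) and Chakraborty et al. (2018).

**Corollary 5.2.** *One can store $\tilde O(n^{5/3})$ bits alongside $A$ so that every query is answered with $\tilde O(n^{5/3})$ probes.*

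*Proof.* Take $\delta=n^{-1/3}$. In preprocessing, call Update as long as any informative query exists. By Lemma 3.1 this terminates, and the references, the prefix length and $E$ fit in the stated space.

For a query, read this information, which determines $\Theta$. In row $i$, probe the exceptions first. Then probe the other entries in increasing order of $\Theta_{ij}+x_j$, stopping when this bound exceeds the best value found. The minimizer is an exception or satisfies (1). Hence only exceptions and pairs satisfying (1) are probed, and there are fewer than $\delta n^2$ of the latter. ∎

**Neighbor joining.** Neighbor joining (NJ) builds a phylogenetic tree from distances between $n$ taxa (Saitou & Nei, 1987). At step $t$ there are $m_t=n-t$ nodes, with offsets and scores
$$u_t(i):=\frac1{m_t-2}\sum_{j\ne i}d(i,j),\qquad q_t(i,j):=d(i,j)-u_t(i)-u_t(j).$$
A pair $\{a,a'\}$ of least score is joined into a new node $o$, with
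$$d(o,j):=\tfrac12\big(d(a,j)+d(a',j)\big).\tag{2}$$
This is repeated until three nodes remain. A common variant also subtracts $d(a,a')/2$ in (2). It makes the same joins, because adding terms $\sigma_i+\sigma_j$ to the distances shifts all scores equally, and joins preserve this form.

The standard implementation takes $O(n^3)$ operations (Studier & Keppler, 1988). By *fixed-point NJ* we mean that the distances are short integers and that (2) is rounded to an integer.

**Corollary 5.3.** *Fixed-point NJ can be executed deterministically in time $n^3/2^{\Omega(\sqrt{\log n})}$.*

*Proof.* Every $\lceil n/k\rceil$ steps, restart Theorem 2.1 on $A_{ij}=n\,d(i,j)$, with infinite diagonal and padding. At each step, query $x_j=-\lfloor nu_t(j)\rfloor$, with $x_j=\infty$ for deleted nodes. Distinct values of $d(i,j)-u_t(j)$ differ by more than $1/n$, so rounding preserves their order. Compare the row winners and all pairs involving a node created since the restart. The total time is $\tilde O(n^3/k+k^7n^2)$. ∎

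## 6 Analysis of the Active Set for Neighbor Joining

The offsets in NJ move slowly. This permits the simplest bound of Stich et al.: keep the last exact value and let its error grow with the accumulated movement.

Exact NJ programs already prune with related bounds (Simonsen et al., 2008; Wheeler, 2009; Clausen, 2023), but we know of no subcubic guarantee for them. The quadratic method of Elias & Lagergren (2009) can return a different tree.

We use smoothed analysis (Spielman & Teng, 2004) in the form of Beier & Vöcking (2004). An input is *$\phi$-smooth* if its $\binom n2$ distances are independent, lie in $[0,1]$, and have densities at most $\phi$. The densities are otherwise arbitrary. In this section we count operations on reals, including rounding down.

**Theorem 6.1.** *A deterministic algorithm computes the exact NJ tree of every input. On a $\phi$-smooth input it uses $O(\phi n^2\log n)$ operations with probability at least $1-n^{-n}$.*

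The proof is in Appendix B. In particular, given any distances in $[0,1]$, we can add noise ourselves. This yields the exact NJ tree of a matrix within entrywise distance $\varepsilon$ in $O(\varepsilon^{-1}n^2\log n)$ operations, with high probability.

**Theorem 6.2.** *Take a complete tripartite graph with parts of sizes $N,N,p$, where $p\le N$, and integer weights in $[-U,U]$, where $U\ge1$. In $O(N^2)$ operations one can construct a metric on $\Theta(N)$ taxa, with distances in $[0.54,0.76]$, that has the following property. After any symmetric entrywise perturbation of size at most $1/(640000\,pU)$, the NJ tree reveals, in $O(N^2)$ further operations, whether the graph has a triangle of negative weight.*

The proof is in Appendix C. With $p=N$, worst-case NJ is at least as hard as negative triangle detection. That problem is equivalent to all-pairs shortest paths under subcubic reductions (Vassilevska Williams & Williams, 2018).

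With $U=1$, ordinary triangle detection reduces to $\lceil N/p\rceil$ smooth instances with $\phi=\Theta(p)$. A bound $O(\phi^{1-\gamma}n^2)$ at $\phi=\Theta(n^a)$, for constants $a,\gamma\in(0,1]$, would thus detect triangles in $O(N^{3-a\gamma})$ operations. The combinatorial Boolean matrix multiplication conjecture excludes this for combinatorial algorithms.

## 7 Concluding Remarks

Safe bounds give online min-plus products (i) the saving known for Boolean products, (ii) without randomization, and (iii) without assumptions on the structure of the weights or queries.

Theorem 2.1 is amortized and uses rectangular matrix multiplication, so we do not claim that it is practical. Lemma 3.1 counts bits, and the case of arbitrary real weights remains open. The lower bounds discussed here are conditional.

## References

- Abboud, Williams, Yu. More applications of the polynomial method to algorithm design. SODA 2015.
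- Alon, Goldreich, Håstad, Peralta. Simple constructions of almost $k$-wise independent random variables. *Random Struct. Algorithms*, 1992.
- Backurs, Tzamos. Improving Viterbi is hard: better runtimes imply faster clique algorithms. ICML 2017.
- Beier, Vöcking. Random knapsack in expected polynomial time. *JCSS*, 2004.
- Beigel, Tarui. On ACC. *Comput. Complexity*, 1994.
- Cairo, Farina, Rizzi. Decoding hidden Markov models faster than Viterbi via online matrix-vector (max,+)-multiplication. AAAI 2016.
- Chakraborty, Kamma, Larsen. Tight cell probe bounds for succinct Boolean matrix-vector multiplication. STOC 2018.
- Chan, Williams. Deterministic APSP, orthogonal vectors, and more. SODA 2016.
- Clausen. Scaling neighbor joining to one million taxa with dynamic and heuristic neighbor joining. *Bioinformatics*, 2023.
- Coppersmith. Rapid multiplication of rectangular matrices. *SIAM J. Comput.*, 1982.
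- Elias, Lagergren. Fast neighbor joining. *Theor. Comput. Sci.*, 2009.
- Henzinger, Krinninger, Nanongkai, Saranurak. Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. STOC 2015.
- Hu, Polak. Non-Boolean OMv: one more reason to believe lower bounds for dynamic problems. ESA 2025.
- Larsen, Williams. Faster online matrix-vector multiplication. SODA 2017.
- Matoušek. Computing dominances in $E^n$. *Inf. Process. Lett.*, 1991.
- Minoux. Accelerated greedy algorithms for maximizing submodular set functions. *Optimization Techniques*, 1978.
- Rudelson, Vershynin. Small ball probabilities for linear images of high-dimensional distributions. *IMRN*, 2015.
- Saitou, Nei. The neighbor-joining method. *Mol. Biol. Evol.*, 1987.
- Simonsen, Mailund, Pedersen. Rapid neighbour-joining. WABI 2008.
- Spielman, Teng. Smoothed analysis of algorithms. *J. ACM*, 2004.
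- Stich, Raj, Jaggi. Approximate steepest coordinate descent. ICML 2017.
- Studier, Keppler. A note on the neighbor-joining algorithm of Saitou and Nei. *Mol. Biol. Evol.*, 1988.
- Vassilevska Williams, Williams. Subcubic equivalences between path, matrix, and triangle problems. *J. ACM*, 2018.
- Wheeler. Large-scale neighbor-joining with NINJA. WABI 2009.
- Williams. Faster all-pairs shortest paths via circuit complexity. STOC 2014.

# Appendix

## A On Approximate Screening

We prove property (c). The argument adapts Chan & Williams (2016), who derandomized the method of Abboud et al. (2015). It uses two published facts.

- **Small-bias sets** (Alon et al., 1992). In time $(r/\epsilon)^{O(1)}$ one can construct a multiset $\Sigma\subseteq\{0,1\}^r$ with $|\mathbb E_{\sigma\in\Sigma}(-1)^{\langle\sigma,f\rangle}|\le\epsilon$ for all nonzero $f\in\{0,1\}^r$.
- **Rectangular products** (Coppersmith, 1982; see Chan & Williams, 2016). Integer matrices of sizes $N\times N^{0.1}$ and $N^{0.1}\times N$, with $O(\log N)$-bit entries, can be multiplied deterministically in time $\tilde O(N^2)$.

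**Reduction to counting.** Define $f^{ijs'}\in\{0,1\}^r$ by setting its entry $s$ to one exactly when $a_i^{ss'}+\tilde g_j^{ss'}\ge z_i$. Unused entries are zero. A group $J$ belongs to $G_i(z_i)$ if and only if $f^{ijs'}=0$ for some $j\in J$ and some $s'$.

Take $\epsilon=1/(4kr)$. Let $P\le kr$ be the number of pairs $(j,s')$ with $j\in J$. Let $N_{iJ}$ count the triples $(j,s',\sigma)$ for which $\langle\sigma,f^{ijs'}\rangle$ is odd. Then
$$P-\frac{2N_{iJ}}{|\Sigma|}=\sum_{j\in J,\,s'}\mathbb E_\sigma(-1)^{\langle\sigma,f^{ijs'}\rangle}$$
is within $1/4$ of the number of zero vectors. It suffices to compute all $N_{iJ}$.

**A polynomial for parity.** Let $h$ be minimal with $2^h>kr|\Sigma|$. We use the modulus-amplifying polynomial (Beigel & Tarui, 1994)
$$F(t):=\sum_{e=h}^{2h-1}\binom{2h-1}{e}t^e(1-t)^{2h-1-e}.$$
Here $t^h$ divides $F(t)$, and $(1-t)^h$ divides $1-F(t)$. Modulo $2^h$, the value $F(t)$ is therefore zero for even $t$ and one for odd $t$. Hence
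$$N_{iJ}\equiv\sum_{s',\sigma}\sum_{j\in J}F\big(\langle\sigma,f^{ijs'}\rangle\big)\pmod{2^h},\tag{3}$$
and this residue determines $N_{iJ}$.

**Evaluation.** We write $\langle\sigma,f^{ijs'}\rangle=\langle\alpha^{is'\sigma},\beta^{js'}\rangle$ with binary vectors of length $r\Lambda$. Their coordinates are indexed by a reference $s$ and a bucket for $(s,s')$. The entry of $\beta^{js'}$ indicates whether $j$ lies in that bucket. The entry of $\alpha^{is'\sigma}$ is $\sigma_s$ if the bucket minimum is at least $z_i-a_i^{ss'}$, and zero otherwise.

Expand $F$ and use $\langle\alpha,\beta\rangle^e=\langle\alpha^{\otimes e},\beta^{\otimes e}\rangle$, where the powers are ordinary tensor powers. The right side of (3) becomes an inner product of a vector depending only on $i$ and a vector depending only on $J$. Their length is at most
$$r|\Sigma|\cdot2h(r\Lambda)^{2h}=2^{O(\log^2(kr))}.$$
Since $\log(kr)=O(\log k+\log\log n)$, this is at most $(n/k)^{0.1}$ when $c$ is sufficiently small.

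All these vectors can be formed, modulo $2^h$, in time $O(n^{1.2})$. Split the rows into $k$ blocks and compute one rectangular product per block. This takes time $k\cdot\tilde O((n/k)^2)=\tilde O(n^2/k)$. ∎

## B Proof of Theorem 6.1

We may assume that the distances lie in $[0,1]$. Steps with $m_t\le8$ are performed directly. In all other steps, $u_t\in[0,7/6]$ and $q_t\in[-3,1]$.

### B.1 Safe bounds

Write $m=m_t$. Each new offset has the form $((m-2)v-\xi)/(m-3)$ with $\xi\in[0,1]$:

- For a surviving node $j$, take $v=u_t(j)$ and $\xi=d(o,j)$.
- For the new node, take $v=(u_t(a)+u_t(a'))/2$ and $\xi=d(a,a')$.

In both cases it differs from $v$ by at most $\frac{m-1}{(m-2)(m-3)}\le 2/m$.

Define shifted scores $p_t(e):=q_t(e)+\sum_{s<t}4/m_s$. For a pair $e$ present at times $s\le t$,
$$0\le p_t(e)-p_s(e)\le8(t-s)/m_t.\tag{4}$$
Moreover, $p_{t+1}(o,j)\ge(p_t(a,j)+p_t(a',j))/2$. Hence $\mu_t:=\min_ep_t(e)$ is nondecreasing.

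As in lazy greedy selection (Minoux, 1978), every pair has a key: its last evaluated shifted score. Pairs are first evaluated when created, and are stored in $O(n\log n)$ buckets of width $1/n$ according to their keys.

At step $t$, open the buckets in increasing order, discarding deleted pairs and reevaluating the others. Stop when the lower endpoint of the next bucket exceeds the best value found. Then reinsert the evaluated pairs and join a best one.

By (4), keys are safe lower bounds. The search therefore finds every minimizer and stops after the bucket containing $\mu_t$. Each reevaluated pair had key below $\mu_t+1/n$. At most $n^2$ pairs are ever created, so the cost is $O(n^2\log n)$ plus a constant per reevaluation.

### B.2 Few scores lie in a short interval

**Lemma B.1.** *With probability at least $1-n^{-n}$, for every step with $m_t>8$ and every interval $J$, at most $\alpha m_t|J|+\beta$ pairs have $q_t(e)\in J$. Here $\alpha=2\phi n$ and $\beta=24\phi n+8n\log n$.*

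*Proof.* The nodes partition the taxa. By (2), each part $C$ carries probability weights $(\pi_i)_{i\in C}$ such that
$$d(C,C')=\sum_{i\in C,\,j\in C'}\pi_i\pi_jd(i,j).$$
Round the weights up to multiples of $n^{-2}$, and the offsets down to multiples of $1/n$. Each score changes by at most $5/n$. We may assume $J\subseteq[-3,1]$. The rounded scores in question then lie in an interval $\hat J\subseteq[-4,2]$ with endpoints in $\mathbb Z/n$ and $|\hat J|\le|J|+12/n$.

The number of choices of partition, rounded weights, rounded offsets and interval is at most
$$n^n(n^2+1)^n(2n+1)^n(6n+1)^2\le n^{7n}.$$
Fix a choice with $m$ parts, each of total rounded weight at least one. Different pairs of parts use disjoint input entries, so their rounded scores are independent.

A linear combination of independent variables with densities at most $\phi$ has density at most $\sqrt2\phi$ if its coefficient vector has Euclidean norm one (Rudelson & Vershynin, 2015). For the pair $C,C'$, the coefficient norm is at least $(|C||C'|)^{-1/2}$. The number $Z$ of rounded scores in $\hat J$ thus satisfies
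$$\mathbb EZ\le\phi|\hat J|\Big(\sum_C\sqrt{|C|}\Big)^2\le\phi nm|\hat J|.$$
Since $\mathbb E2^Z\le e^{\mathbb EZ}$, Markov's inequality gives $Z\le2\phi nm|\hat J|+8n\log n$ except with probability $n^{-8n}$. A union bound finishes the proof. ∎

### B.3 Counting reevaluations

The *age* of a reevaluation is the number of steps since the previous evaluation of that pair. Each pair has at most one reevaluation of age zero. It has at most $\log n$ of age at least $m_t$, because the number of nodes halves before each of them.

Classify the others by powers of two $\tau\le M<2n$ such that $m_t\in(M/2,M]$ and the age lies in $[\tau,2\tau)$. Divide the steps with $m_t\in(M/2,M]$ into at most $M/\tau$ windows of at most $\tau$ consecutive steps.

In a window $[t_0,t_1]$, a pair has at most one reevaluation of this class, and it must already exist at $t_0$. Its key was below $\mu_{t_1}+1/n$, so (4) gives
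$$\mu_{t_0}\le p_{t_0}(e)\le\mu_{t_1}+34\tau/M.$$
By Lemma B.1, the window contributes at most $\alpha M(\mu_{t_1}-\mu_{t_0}+34\tau/M)+\beta$.

Over all these windows, the nondecreasing sequence $\mu_t$ rises by at most $8$: at most $4$ from the scores and $4$ from the shift. The class therefore contributes at most $42\alpha M+\beta M/\tau$. Summing over $\tau$ and $M$ gives $O(\alpha n\log n+\beta n)=O(\phi n^2\log n)$, since $\phi\ge1$. ∎

## C Proof of Theorem 6.2

**Construction.** Call the parts $X$, $Y$ and $\{1,\dots,p\}$, and the weights $w$. Put $s=\lfloor N/p\rfloor$ and $H=800pU$. The taxa are $V=X\cup Y$, together with $p$ groups of $s$ *twin pairs*, and $40N$ *ballast* taxa. Thus $n\le44N$.

Set $w(v,p+1):=w(v,p)$ and $n_g:=n-(g-1)s$. For $v\in V$ define
$$\theta_g(v):=-4w(v,g)-g,\qquad h_g(v):=\frac{(n_g-2)\theta_g(v)-(n_{g+1}-2)\theta_{g+1}(v)}s.$$
Since $|\theta_g|\le6pU$, $|\theta_g-\theta_{g+1}|\le9U$ and $n/s\le88p$, we have $|h_g|\le H$.

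We first assign signed distances.

- For $x\in X$ and $y\in Y$, set $d(x,y)=-20H+4w(x,y)+2$.
- Twins in group $g$ have mutual distance $-20H+2g$. Each has distance $h_g(v)$ to $v\in V$.
- Each non-ballast taxon is equidistant from all ballast taxa. Choose this distance to make its row sum $(n-2)\theta_1(v)$ for $v\in V$, and zero for a twin.
- All remaining distances are zero.

The ballast distances have absolute value at most $24NH/(40N)\le H$. Call the twin pairs and the pairs in $X\times Y$ *special*. Special distances have absolute value at most $21H$, and all others at most $H$.

The input is $3/4+d/(100H)$. Its entries lie in $[0.54,0.76]$, so it is a metric, and this affine change does not affect the joins. In units of $d$, the permitted perturbation is $1/8$, which changes each score by at most $1/2$. Every joined pair therefore has unperturbed score within $1$ of the minimum.

**Analysis.** Consider a step at which only twin pairs have been joined and at least one twin pair remains. Each row has at most $N$ special entries and more than $42N$ nodes remain, so all offsets have absolute value at most $2H$. Nonspecial pairs thus have score at least $-5H$.

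Unjoined twins keep row sum zero. A twin pair in group $g$ therefore has score exactly $-20H+2g\le-19H$. It follows that the next join is special, and that twin pairs are joined in group order.

Let $g$ be the first unfinished group. Each join in this group lowers the row sum of $v$ by $h_g(v)$. Hence
$$u_t(v)=(1-\lambda)\theta_g(v)+\lambda\theta_{g+1}(v),$$
with the same $\lambda\in[0,1]$ for all $v\in V$, and with $\lambda=0$ at the start of the group.

Write $\Delta_g=w(x,y)+w(x,g)+w(y,g)$. The score of $(x,y)$ exceeds that of the current twins by
$$2+2\lambda+4\big((1-\lambda)\Delta_g+\lambda\Delta_{g+1}\big).\tag{5}$$
If $(x,y)$ lies in no negative triangle, then (5) is at least $2$, and this pair is not joined. If $\Delta_g\le-1$, then (5) is at most $-2$ at the start of group $g$, and no twin pair can be joined at that step.

Consequently, if a negative triangle exists, the first join that is not a twin pair occurs before the twins are exhausted. It joins two leaves $x,y$ of a negative triangle, and these leaves share a neighbor in the output tree. The tree has $O(N)$ leaf pairs with a common neighbor. Checking each of them against all $p$ third vertices decides the instance in $O(N^2)$ operations. ∎
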